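# On the Instance-Wise Linear Convergence of the ADMM in Decentralized Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) lets a network of agents minimize a sum of private convex functions through messages between neighbors. Its known global linear rates are worst-case bounds, whereas its behavior on a quadratic problem can be computed exactly. This paper shows that the quadratic case governs the general one. On every graph, for all penalties and after any number of iterations, the contraction margins of the ADMM on a problem and on a model of it agree within a factor $\sqrt\kappa$. Here $\kappa$ is the largest condition number of a local function relative to its own model. The estimate is two-sided, its constant is sharp, and it allows nonsmooth and non-strongly convex functions. Two explicit rates follow. With a common penalty, the rate depends on the pseudoarboricity of the graph instead of its maximum degree. With edge-wise penalties, it depends only on the diameter and the local condition numbers, and its order is optimal on every graph.

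**Index Terms:** Decentralized consensus optimization, ADMM, linear convergence, comparison theorem.

## I. Introduction

In sensor networks, power systems and distributed learning, data often reside at agents that can talk only to their neighbors. A basic task for $L$ such agents is to solve
$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),\tag{1}$$
where only agent $i$ has access to $f_i$.

The ADMM is a standard method for (1). Shi, Ling, Yuan, Wu and Yin [1] proved that it converges linearly when each $f_i$ is $m_i$-strongly convex with an $M_i$-Lipschitz gradient. Put
$$m_f=\min_i m_i,\qquad M_f=\max_i M_i,\qquad \kappa_f=M_f/m_f,\qquad \kappa_{\rm G}=\sqrt{\sigma_+/\lambda_2},$$
where $\lambda_2$ is the algebraic connectivity of the graph and $\sigma_+$ is the largest eigenvalue of its signless Laplacian. With the tuned penalty of [1], the error is halved within $O(\kappa_{\rm G}^2+\kappa_f\kappa_{\rm G})$ iterations.

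Such a bound sees the problem through two numbers. One flat agent and one steep agent make $\kappa_f$ large, even if both are perfectly conditioned. One hub makes $\kappa_{\rm G}$ large, although star networks are unexpectedly fast in the experiments of [1]. For quadratic $f_i$ these losses can be avoided, because the iteration is a linear system. We show that this linear system also determines the global speed on nonquadratic problems, up to a factor that we identify exactly.

### A. Our Contributions

Firstly, we replace the worst-case theorem of [1] by a two-sided estimate for each instance (Theorem 1). The time to halve the error is within a factor $2\sqrt\kappa$ of the corresponding time for a model problem. Under the hypotheses of [1], the model can be quadratic with
$$\kappa=\kappa_{\rm loc}:=\max_i M_i/m_i\le\kappa_f.$$
The theorem also covers rank-deficient data and nonsmooth functions.

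Secondly, we derive explicit rates and lower bounds.

- For the unmodified algorithm of [1], the halving time is $O(\sqrt{\kappa_f\,a/\lambda_2})$, where $a$ is the pseudoarboricity (Theorem 2). This is at most $O(\sqrt{\kappa_f}\,\kappa_{\rm G})$, and on a star it is smaller by a further factor $\sqrt L$. The underlying bound is tight up to absolute constants, for every penalty, on all trees, planar graphs and regular graphs.
- With edge-wise penalties on a spanning tree, the halving time is at most $8D\sqrt{\kappa_{\rm loc}}$ on any graph of diameter $D$ (Theorem 3). The scales of the agents are arbitrary, and one agent may hold any closed convex function.

### B. Related Work

Makhdoumi and Ozdaglar [2] obtain the halving time $O(\sqrt{\kappa_f}\,d_{\max}^2/(\sqrt{d_{\min}}\lambda_2))$ for a node-based ADMM, where $d_{\max}$ and $d_{\min}$ are the extreme degrees. Ma, Li and Giannakis [3] give a topology-dependent bound for a weighted hybrid ADMM that is attained on a class of problems. The tight bound of Giselsson and Boyd [4] needs a rank condition that the edge formulation does not satisfy in general. All of these bound a worst case over a function class.

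Exact rates are known for averaging and other quadratic problems [5]–[7], and asymptotically for functions that are twice differentiable at the solution [8]. Zhang, Kleijn and Heusdens [9] found edge parameters that make the Peaceman–Rachford form of the method terminate finitely on quadratic problems over trees. Sinha and de Sturler [10] derived a binomial error profile for these parameters. Theorem 3 uses their penalty rule. Its new content is the global rate for nonquadratic functions.

Other algorithms are known to be fast. Accelerated gossip methods halve the error in $O(\sqrt{\kappa_f}\,\kappa_{\rm G})$ rounds [11], [12], and a centralized accelerated method on a spanning tree needs $O(D\sqrt{\kappa_{\rm loc}})$ rounds or fewer [11]. Our upper bounds concern the ADMM itself. Our lower bound for general algorithms adapts the construction of [11], [13].

The idea of comparing two damped versions of one conservative system comes from stabilization theory [14], [15]. A quantitative comparison principle for degenerately dissipative evolutions appears in [16]. The hyperbolic distance behind our sharp constant is a classical measure of mismatch in lossless circuits [17]. The cross term in the proof of Theorem 2 is a standard device for primal-dual dynamics; see [18].

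### C. Paper Organization and Notation

Section II sets up the algorithm. Section III states the comparison theorem and uses it to tune the penalties. Section IV tests the results on explicit examples, and Section V concludes. The Appendix proves Theorem 1.

For $S\succeq0$ we write $\|v\|_S^2=v^TSv$, and $\|\cdot\|$ is the Euclidean norm. A *consensus vector* in $\mathbb R^{LN}$ has $L$ equal blocks.

## II. The ADMM for Decentralized Consensus Optimization

This section states the problem (Section II-A) and writes the ADMM in a form suited to comparing two runs (Section II-B).

### A. Problem Formulation

The $L\ge2$ agents form a connected undirected graph. Each edge gives two arcs $(i,j)$ and $(j,i)$, and $\mathcal N_i$ is the set of neighbors of $i$. Every $f_i$ is closed, proper and convex. We assume that there are $\tilde x^*$ and $g_i^*\in\partial f_i(\tilde x^*)$ with $\sum_i g_i^*=0$, and we fix one such choice.

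As in [1], agent $i$ keeps a copy $x_i$ of the variable, and each edge imposes $x_i=z_{ij}=x_j$. We give each edge a penalty matrix $C_{ij}=C_{ji}\succ0$. The symmetric matrices $L_\pm$, which absorb the penalties, are defined by
$$x^TL_\pm x=\sum_{\text{edges }\{i,j\}}\|x_i\pm x_j\|_{C_{ij}}^2 .$$
The kernel of $L_-$ consists of the consensus vectors, so its range consists of the vectors whose blocks sum to zero. For vectors $w=(w_{ij})$ indexed by arcs, put $\langle w,w'\rangle_C=\sum_{(i,j)}w_{ij}^TC_{ij}w'_{ij}$, with norm $\|\cdot\|_C$.

### B. Algorithm Development

We use the standard Douglas–Rachford form of the method; see, e.g., [19]. The value $\eta=\frac12$ gives the ordinary ADMM, and $\eta=1$ gives its Peaceman–Rachford relaxation.

> **Algorithm 1.** Choose $\eta\in(0,1]$ and $w^0$, for example $w^0=0$. For $k=0,1,\dots$, each agent $i$ computes
> $$x_i^{k+1}=\arg\min_v\Big\{f_i(v)+\sum_{j\in\mathcal N_i}\|v-w_{ij}^k\|^2_{C_{ij}}\Big\},$$
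> $$w_{ij}^{k+1}=(1-\eta)w_{ij}^k+\eta\,(2x_j^{k+1}-w_{ji}^k),\qquad j\in\mathcal N_i.$$

For an arbitrary pair $(w,x)$ define
$$g_i=2\sum_{j\in\mathcal N_i}C_{ij}(w_{ij}-x_i),\qquad b_{ij}=2x_j-w_{ji},\qquad w^+=(1-\eta)w+\eta b.\tag{2}$$
These quantities are linear in $(w,x)$. They describe a step of Algorithm 1 exactly when $g_i\in\partial f_i(x_i)$ for all $i$.

Let $\mathcal W$ be the space of all $w$ such that $w_{ji}-w_{ij}=y_i-y_j$ for some $y\in\mathbb R^{LN}$. A step replaces $y$ by $y+2\eta x$, so $\mathcal W$ is invariant. We always start in $\mathcal W$. Define
$$w[x,y]_{ij}=\tfrac12(x_i+x_j)-\tfrac12(y_i-y_j),\qquad\text{so that}\qquad 2\|w[x,y]\|_C^2=\|x\|_{L_+}^2+\|y\|_{L_-}^2.\tag{3}$$
For $\eta=\frac12$ we have $w^k=w[x^k,y^k]$ for all $k\ge1$. Whenever $w^k$ has this form, the next step is equivalent to
$$g^{k+1}+L_+(x^{k+1}-x^k)+L_-y^{k+1}=0,\qquad y^{k+1}=y^k+x^{k+1},\qquad g_i^{k+1}\in\partial f_i(x_i^{k+1}).\tag{4}$$
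For $C_{ij}=cI$, this is the algorithm of [1] with multiplier $\alpha=L_-y$. In the notation of that paper $w_{ij}=z_{ij}-\beta_{ij}/c$. Thus $\|\cdot\|_C$ is its $G$-norm, and $w^0\in\mathcal W$ is its condition on $\beta^0$.

Choose $y^*$ with $L_-y^*=-g^*$. Let $x^*$ be the consensus vector with blocks $\tilde x^*$, and put $w^*=w[x^*,y^*]$. For the pair $(w^*,x^*)$, (2) gives $g=g^*$ and $w^+=w^*$. By linearity, the errors $w^k-w^*$ and $x^k-x^*$ follow Algorithm 1 for the *centered functions*
$$\phi_i(v)=f_i(\tilde x^*+v)-f_i(\tilde x^*)-\langle g_i^*,v\rangle,\qquad \phi_i\ge\phi_i(0)=0.$$
Let $T$ be the map $w\mapsto w^+$ for these functions. Then $T0=0$.

**Lemma 1.** *Any two pairs $(w,x)$ and $(\hat w,\hat x)$ satisfy*
$$\langle w,\hat w\rangle_C-\langle w^+,\hat w^+\rangle_C=\eta\big(\langle x,\hat g\rangle+\langle\hat x,g\rangle\big)+\eta(1-\eta)\langle w-b,\hat w-\hat b\rangle_C.\tag{5}$$

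*Proof.* Reversing the arcs gives $\langle b,\hat b\rangle_C=\sum_{(i,j)}(2x_i-w_{ij})^TC_{ij}(2\hat x_i-\hat w_{ij})$. Expanding, we find $\langle w,\hat w\rangle_C-\langle b,\hat b\rangle_C=\langle x,\hat g\rangle+\langle\hat x,g\rangle$. Combine this with
$$\langle w^+,\hat w^+\rangle_C=(1-\eta)\langle w,\hat w\rangle_C+\eta\langle b,\hat b\rangle_C-\eta(1-\eta)\langle w-b,\hat w-\hat b\rangle_C.\qquad\blacksquare$$

Take both pairs in (5) to be the difference of two steps. Monotonicity of $\partial\phi_i$ then shows that $T$ is nonexpansive. Also, a centered step has $\langle x,g\rangle\ge0$, and the Cauchy–Schwarz inequality turns this into
$$\sum_{(i,j)}\|x_i^{k+1}-\tilde x^*\|_{C_{ij}}^2\le\|w^k-w^*\|_C^2.\tag{6}$$
Every linear rate for $w^k$ is therefore an R-linear rate for $x^k$.

## III. Convergence Rate Analysis

We first state the comparison theorem (Section III-A) and then use it to select the penalties (Section III-B).

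### A. Main Theoretical Result

A *model* is a family of closed convex functions $\hat\phi_i\ge\hat\phi_i(0)=0$. We call $\hat\phi_i$ *quadratic* if $\hat\phi_i(v)=\frac12v^TH_iv$ with $H_i\succeq0$. The model serves only the analysis, and the algorithm still runs on the $f_i$.

**Assumption 1.** *There is $\kappa\ge1$ such that, with $\gamma=\frac12(\kappa^{1/4}+\kappa^{-1/4})$, each agent satisfies at least one of the following conditions.*

*(a) Curvature: $\hat\phi_i$ is quadratic, $\phi_i$ is finite, and both $\phi_i-\kappa^{-1/2}\hat\phi_i$ and $\kappa^{1/2}\hat\phi_i-\phi_i$ are convex.*

*(b) Growth: $\hat\phi_i(v/\gamma)\le\phi_i(v)\le\hat\phi_i(\gamma v)$ for all $v$.*

The following cases can be mixed across agents.

1. Under the hypotheses of [1], (a) holds with $H_i=\sqrt{m_iM_i}\,I$ and $\kappa=\kappa_{\rm loc}$. It also holds with $H_i=\sqrt{m_fM_f}\,I$ and $\kappa=\kappa_f$. The latter model is average consensus.
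2. Let $f_i(v)=F_i(A_iv)$, where $F_i$ has constants $m_i,M_i$. Then (a) holds with $H_i=\sqrt{m_iM_i}\,A_i^TA_i$ and $\kappa\ge M_i/m_i$. The data matrix $A_i$ may be singular and does not enter $\kappa$.
3. If only $\frac{m_i}2\|v\|^2\le\phi_i(v)\le\frac{M_i}2\|v\|^2$, then (b) holds with $H_i=\sqrt{m_iM_i}\,I$ and $\kappa\ge16M_i/m_i$. Such a function need not be differentiable or strongly convex.
4. The choice $\hat\phi_i=\phi_i$ always satisfies (b).

We measure speed by the $k$-step contraction factor, its margin, and the halving time:
$$q_k=\sup_{0\ne w\in\mathcal W}\frac{\|T^kw\|_C}{\|w\|_C},\qquad\delta_k=\frac{1-q_k}{1+q_k},\qquad\tau=\inf\{k:q_k\le\tfrac12\}.$$
Since $q_{k+l}\le q_kq_l$, relative error $\epsilon$ is reached within $\tau\lceil\log_2(1/\epsilon)\rceil$ iterations. The main theorem of [1] is an upper bound on $q_1$. We write $\hat T,\hat q_k,\hat\delta_k,\hat\tau$ for the model, run with the same graph, penalties and $\eta$.

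**Theorem 1.** *Let Assumption 1 hold. For every connected graph, all penalties $C_{ij}\succ0$, every $\eta\in(0,1]$ and every $k\ge1$,*
$$\frac{\hat\delta_k}{\sqrt\kappa}\le\delta_k\le\sqrt\kappa\,\hat\delta_k.\tag{7}$$
*Consequently, every run of Algorithm 1 from $\mathcal W$ satisfies*
$$\|w^{n+k}-w^*\|_C\le\frac{\sqrt\kappa-\hat\delta_k}{\sqrt\kappa+\hat\delta_k}\,\|w^n-w^*\|_C\qquad\text{for all }n\ge0,\tag{8}$$
*and the halving times, finite or not, satisfy*
$$\frac{\hat\tau}{2\sqrt\kappa}\le\tau\le2\sqrt\kappa\,\hat\tau.\tag{9}$$
*If all $\hat\phi_i$ are quadratic, then (7) also holds for each initial error $w\ne0$ separately, with $q_k$ and $\hat q_k$ replaced by $\|T^kw\|_C/\|w\|_C$ and $\|\hat T^kw\|_C/\|w\|_C$.*

The proof is in the Appendix.

For a quadratic model, $\hat T$ is a matrix built from the graph, the penalties and the $H_i$, and $\hat q_k$ is the norm of its $k$th power on $\mathcal W$. The topology, the scales of the agents and the geometry of their data are all accounted for exactly in $\hat q_k$. Only the departure from a quadratic is charged to $\kappa$.

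At $\kappa=1$, (7) is an identity. As $\kappa\downarrow1$ with the model fixed, the best per-iteration rate obtainable from (8) tends to the spectral radius of $\hat T$ on $\mathcal W$, by Gelfand's formula. This is the kind of quantity computed in [5]–[8], but (8) is global.

The theorem also gives a lower bound for each instance. In particular, for bounded $\kappa_f$, every problem covered by [1] has the same order of halving time as average consensus, on every graph and for every penalty.

### B. Accelerating the Convergence

By Theorem 1, it is enough to tune the algorithm on a model. We begin with the ordinary ADMM on the given graph.

The *pseudoarboricity* $a$ is the least integer such that the edges can be oriented with all out-degrees at most $a$. By [20], it equals the maximum ratio of edges to vertices over all subgraphs, rounded up. If $\bar d$ is the average degree, then $\bar d/2\le a\le d_{\max}\le\sigma_+$.

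**Theorem 2.** *Let $\eta=\frac12$, and let Assumption 1 hold with a quadratic model $H=\operatorname{diag}(H_1,\dots,H_L)$. Suppose that $P,Q\ge0$ satisfy*
$$L_+\preceq P(H+L_-),\qquad\min_{\bar x\ \text{consensus}}\|x-\bar x\|_H^2\le Q\|x\|_{L_-}^2\quad\text{for all }x.$$
*Then*
$$\tau\le2\sqrt\kappa\,(10P+4Q+6).\tag{10}$$
*In particular, under the hypotheses of [1] and with $C_{ij}=cI$,*
$$\tau\le112\,\frac{ca}{m_f}+40\,\frac{M_f}{c\lambda_2}\qquad\text{for every }c>0.\tag{11}$$
*The choice $c=\sqrt{m_fM_f/(a\lambda_2)}$ gives $\tau\le152\sqrt{\kappa_f\,a/\lambda_2}$.*

*Proof.* Consider a run of the model from $\mathcal W$, and drop the hats. Put $J_k=2\|w^k\|_C^2$, which is nonincreasing. For $k\ge1$, (3) and (5) give
$$J_k-J_{k+1}=2\|x^{k+1}\|_H^2+\|x^{k+1}-x^k\|_{L_+}^2+\|x^{k+1}\|_{L_-}^2\ge\|x^{k+1}\|^2_{H+L_-}.$$
The condition on $P$, applied to consensus vectors, shows that $\sum_iH_i\succ0$. Hence the minimizer $\bar x$ in the condition on $Q$ is unique and linear in $x$. Put $\Pi x=x-\bar x$. Then $\Pi x$ is $H$-orthogonal to all consensus vectors, $\|\Pi x\|_H\le\|x\|_H$, and $L_-\Pi x=L_-x$. It follows that
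$$\sum_{k\ge1}\|x^{k+1}\|_{L_+}^2\le PJ_1,\qquad\sum_{k\ge1}\|\Pi x^{k+1}\|_{L_+}^2\le PJ_1.\tag{12}$$

Let $p^k=\Pi y^k$ and $V_k=\frac12\|p^k\|_H^2+\langle p^k,L_+x^k\rangle$. We have
$$\langle p^{k+1},Hx^{k+1}\rangle=\langle p^{k+1},H(p^{k+1}-p^k)\rangle\ge\tfrac12\|p^{k+1}\|_H^2-\tfrac12\|p^k\|_H^2.$$
Taking the inner product of the first equation in (4) with $p^{k+1}$ therefore gives
$$\|y^{k+1}\|_{L_-}^2\le V_k-V_{k+1}+\langle\Pi x^{k+1},L_+x^k\rangle.\tag{13}$$

The hypotheses give $\|p^k\|_H^2\le Q\|y^k\|_{L_-}^2$ and $\|p^k\|_{L_+}^2\le P(Q+1)\|y^k\|_{L_-}^2$. Thus
$$|\langle p^k,L_+x^k\rangle|\le\tfrac12\sqrt{P(Q+1)}\,J_k\le\tfrac14(P+Q+1)J_1,$$
and $V_1-V_{n+1}\le(\frac12P+Q+\frac12)J_1$. By (12) and $\|x^1\|_{L_+}^2\le J_1$, the last terms in (13) sum to at most $(P+\frac12)J_1$. Summing (13) over $k=1,\dots,n$ and adding the first bound in (12), we obtain
$$nJ_{n+1}\le\sum_{k=1}^nJ_{k+1}\le\big(\tfrac52P+Q+1\big)J_1.$$
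For $n=\lceil10P+4Q+4\rceil$ this gives $J_{n+1}\le J_0/4$. So $\hat\tau\le10P+4Q+6$, and (10) follows from (9).

For (11), take $H=hI$ with $h=\sqrt{m_fM_f}$, and $\kappa=\kappa_f$. Then $Q=h/(c\lambda_2)$ is admissible. Orient the edges with out-degrees at most $a$. For an edge oriented from $i$ to $j$, the Cauchy–Schwarz inequality gives
$$c\|x_i+x_j\|^2=c\|2x_i-(x_i-x_j)\|^2\le\Big(1+\frac{4ca}h\Big)\Big(\frac ha\|x_i\|^2+c\|x_i-x_j\|^2\Big).$$
Summing over the edges shows that $P=1+4ca/h$ is admissible. Now (10) reads
$$\tau\le32\sqrt{\kappa_f}+80\frac{ca}{m_f}+8\frac{M_f}{c\lambda_2}.$$
The trace of the Laplacian gives $\lambda_2\le\bar dL/(L-1)\le4a$. Hence $\sqrt{\kappa_f}\le2\sqrt{\kappa_fa/\lambda_2}\le ca/m_f+M_f/(c\lambda_2)$, which proves (11). $\blacksquare$

The constant $\delta$ in [1, Theorem 1] satisfies $1/\delta\ge c\sigma_+/(2m_f)+\kappa_fM_f/(2c\lambda_2)$. Up to an absolute constant, (11) is therefore at least as good for every $c$. It replaces $\sigma_+$ by $a$ in the first term and removes a factor $\kappa_f$ from the second.

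Edge-wise penalties remove the dependence on $\lambda_2$ and on the scales of the agents. Choose a root $o$ and a spanning tree of height $R$. Breadth-first search from any root gives $R\le D$. For $i\ne o$, let $\mathcal V_i$ consist of $i$ and its descendants.

**Theorem 3.** *Suppose that every agent $i\ne o$ satisfies Assumption 1 with a quadratic model $H_i\succeq0$, and that $H_i\succ0$ if $i$ has no children. Let $f_o$ be any closed proper convex function. Run Algorithm 1 on the tree, and give the edge from $i$ to its parent the penalty*
$$C_i=\tfrac12\sum_{l\in\mathcal V_i}H_l.$$
*For $\eta=\frac12$ we have $\tau\le8R\sqrt\kappa$. For $\eta=1$ we have*
$$\|w^{n+2R}-w^*\|_C\le r_\kappa\|w^n-w^*\|_C,\qquad r_\kappa:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{14}$$

*Proof.* Complete the model by $\hat\phi_o=\phi_o$, and consider one model step from $w$. Let $i\ne o$ have parent $p$ and depth $\ell$. With $j$ ranging over the children of $i$, the update of $x_i$ is
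$$\Big(H_i+2C_i+2\sum_jC_j\Big)x_i=2C_iw_{ip}+2\sum_jC_jw_{ij}.$$
The matrix on the left equals $4C_i$. Therefore
$$b_{pi}=2x_i-w_{ip}=C_i^{-1}\sum_jC_jw_{ij}.\tag{15}$$

Give the arc $(p,i)$ level $R+\ell$ and the arc $(i,p)$ level $R+1-\ell$. All levels lie in $\{1,\dots,2R\}$. By (15), $b_{pi}$ depends only on entries of $w$ of level $R+\ell+1$. The entry $b_{ip}=2x_p-w_{pi}$ depends only on the entries $w_{pl}$, whose levels are $R+\ell$ or $R+2-\ell$. So each entry of $b$ depends only on entries of $w$ of strictly higher level, whatever the function at the root.

Let $w^{(t)}$ be $w$ with all entries of level below $t$ set to zero. Then $b^{(t)}$ is unchanged when $w$ is replaced by $w^{(t+1)}$. The map $w\mapsto b$ does not increase norms, by (5) with $\eta=1$. Hence $\|b^{(t)}\|_C\le\|w^{(t+1)}\|_C$, and
$$\|(\hat Tw)^{(t)}\|_C\le(1-\eta)\|w^{(t)}\|_C+\eta\|w^{(t+1)}\|_C.$$
Since $w^{(1)}=w$ and $w^{(t)}=0$ for $t>2R$, induction on $k$ gives
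$$\hat q_k\le\Pr[\operatorname{Binomial}(k,\eta)\le2R-1].$$
For $\eta=\frac12$ and $k=4R-1$, the right side is $\frac12$, and (9) gives the first claim. For $\eta=1$ and $k=2R$ it is $0$, so $\hat\delta_{2R}=1$ and (8) gives (14). $\blacksquare$

For $H_i=\sqrt{m_iM_i}\,I$ the penalties are scalars, computed in one pass from the leaves to the root, and $\kappa=\kappa_{\rm loc}$. A constraint or a nonsmooth regularizer can be assigned to the root at no cost in the bound.

Theorem 3 can also apply to the unmodified algorithm. Consider a line with an arbitrary closed convex function at one end, a function with constants $m,M$ at the other, and $f_i=0$ in between. All penalties equal $c=\frac12\sqrt{mM}$, and $\tau\le8(L-1)\sqrt{M/m}$, although $\kappa_f$ is infinite.

## IV. Tightness Examples

This section examines how the objective functions, the penalty and the topology limit the rate. All examples are solved in closed form, and no simulations are reported.

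### A. Condition Number of the Objective Function

The factor $\sqrt\kappa$ in (7) is attained. Take two agents with $\eta=1$, $C_{12}=\frac12I$ and
$$\phi_1=\hat\phi_1=0,\qquad\hat\phi_2=\tfrac12\|\cdot\|^2,\qquad\phi_2=\sqrt\kappa\,\hat\phi_2.$$
Then $\hat T^2=0$ and $T^2=-r_\kappa I$, so $\delta_2=\hat\delta_2/\sqrt\kappa$. Exchanging $\phi$ and $\hat\phi$ gives equality on the other side.

The statement for individual runs is sharp on every graph, for all penalties, $\eta$ and $k$. Take $H_i=2h\sum_{j\in\mathcal N_i}C_{ij}$, and start with all $w_{ij}$ equal. Each step multiplies $w$ by $1-2\eta h/(1+h)$, so the margin after $k$ steps is $k\eta h+O(h^2)$. Replacing $h$ by $\kappa^{\pm1/2}h$ and letting $h\to0$ gives the ratios $\kappa^{\pm1/2}$.

### B. Algorithm Parameter

**Proposition 1.** *Let $\eta=\frac12$ and $C_{ij}=cI$. On every connected graph and for every $c>0$, some problem with $m_f$-strongly convex $f_i$ and $M_f$-Lipschitz gradients has*
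$$\tau\ge\max\Big\{\frac{c\bar d}{m_f},\ \frac{M_f}{2c\lambda_2}\Big\}\ge\sqrt{\frac{\kappa_f\,\bar d}{2\lambda_2}}.$$

*Proof.* Suppose that a centered run has $w^0\ne0$ and $\|w^1-w^0\|_C\le s\|w^1\|_C$. Nonexpansiveness gives $\|w^k\|_C\ge(1-ks)\|w^0\|_C$, so $\tau\ge1/(2s)$. We construct two solutions of (4) at $k=0$, setting $y^0=y^1-x^1$ and $w^0=w[x^0,y^0]$. In both,
$$2\|w^1-w^0\|_C^2=\|x^1-x^0\|_{L_+}^2+\|x^1\|_{L_-}^2.\tag{16}$$

First let $\phi_i=\frac{m_f}2\|\cdot\|^2$ and $s=m_f/(2c\bar d)$. Take a consensus vector $x^1\neq0$ and $x^0=(1+s)x^1$. The blocks of $sL_+x^1-m_fx^1$ sum to zero, so this vector equals $L_-y^1$ for some $y^1$. Then (4) holds, and (16) equals $s^2\|x^1\|_{L_+}^2\le2s^2\|w^1\|_C^2$.

Next let $\phi_i=\frac{M_f}2\|\cdot\|^2$ and $s=c\lambda_2/M_f$. Take $x^0=x^1\ne0$ with $L_-x^1=c\lambda_2x^1$, and $y^1=-x^1/s$. Then (4) holds, and (16) equals $s^2\|y^1\|_{L_-}^2\le2s^2\|w^1\|_C^2$. The final inequality bounds a maximum by a geometric mean. $\blacksquare$

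Thus (11) determines the worst-case halving time up to absolute constants whenever $a=O(\bar d)$. This includes trees ($a=1$), planar graphs ($a\le3$), and regular or biregular bipartite graphs ($a\le\bar d$).

No bound on $q_1$ alone could give this result. On a $d$-regular graph with $L\ge3$, let $L_-v=c\lambda_2v$ with $v\ne0$. Start from the error $x^0=\lambda_2v$, $y^0=(2d-\lambda_2)v$. For any $\phi_i$ and $c$, (4) gives $x^1=0$ and $y^1=y^0$. Hence $q_1^2\ge1-\lambda_2/(2d)=1-\kappa_{\rm G}^{-2}$. A one-step analysis in the norm of [1] must therefore retain the term $\kappa_{\rm G}^2$.

### C. Network Topology

Consider any method in which each agent starts from the zero vector. It may form linear combinations and apply $\nabla f_i$ or $\operatorname{prox}_{tf_i}$, $t>0$, arbitrarily often. Once per round it receives the vectors held by its neighbors. Algorithm 1 with scalar penalties and $w^0=0$ is such a method. The following is the argument of [11], [13], adapted to local condition numbers.

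**Proposition 2.** *Fix a graph of diameter $D$, $\kappa>1$ and $0<r_0<r_\kappa$. There are constants $0<m_i\le M_i\le\kappa m_i$ with the following property. For every $k$, there is a quadratic problem with these constants on which every vector $v$ available after $k$ rounds satisfies*
$$\|v-\tilde x^*\|\ge\tfrac12r_0^{\,k/D+1}\|\tilde x^*\|>0.$$

*Proof.* Let agents 1 and 2 be at distance $D$. For $\epsilon>0$, define $r\in(0,1)$ by
$$r+r^{-1}=2+\frac{4+2(L-2)\epsilon}{\kappa-1}.$$
Since $r\to r_\kappa$ as $\epsilon\to0$, we can fix $\epsilon$ with $r\ge r_0$. Put $n=\lfloor k/D\rfloor+1$ and $N=2n$. For $\xi\in\mathbb R^N$, with $\xi_0:=1$, let
$$f_1(\xi)=\tfrac12\|\xi\|^2+\tfrac{\kappa-1}4\Big[(1-r)\xi_N^2+\sum_{l=0,2,\dots,N-2}(\xi_l-\xi_{l+1})^2\Big],$$
$$f_2(\xi)=\tfrac12\|\xi\|^2+\tfrac{\kappa-1}4\sum_{l=1,3,\dots,N-1}(\xi_l-\xi_{l+1})^2.$$
Both Hessians lie between $I$ and $\kappa I$. Give every other agent the function $\frac\epsilon2\|\xi\|^2$. The optimality conditions show that the minimizer has coordinates $r,r^2,\dots,r^N$.

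The index of the last nonzero coordinate can grow from $l$ to $l+1$ only at agent 1 if $l$ is even, and only at agent 2 if $l$ is odd. Each advance after the first therefore takes at least $D$ rounds. After $k$ rounds, all vectors are supported on the first $n$ coordinates. Their squared relative error is at least $r^{2n}/(1+r^{2n})\ge\frac12r^{2n}$. $\blacksquare$

So no such method has a dimension-free linear rate below $r_\kappa^{1/D}$ for all choices of scales. Theorem 3 gives the rate $r_\kappa^{1/(2R)}$, where $R$ can be taken to be the radius of the graph. The exponent is optimal within a factor of two on every graph. It is exactly optimal when $D=2R$, as on trees of even diameter.

Table I compares the bounds under the hypotheses of [1].

**Table I. Order of the halving-time bounds with tuned penalties**

| Network | Bound of [1] | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Line | $L^2+\kappa_fL$ | $L\sqrt{\kappa_f}$ | $L\sqrt{\kappa_{\rm loc}}$ |
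| Complete binary tree | $L+\kappa_f\sqrt L$ | $\sqrt{L\kappa_f}$ | $\sqrt{\kappa_{\rm loc}}\log L$ |
| Star | $L+\kappa_f\sqrt L$ | $\sqrt{\kappa_f}$ | $\sqrt{\kappa_{\rm loc}}$ |
| Complete bipartite, sides $s\le t$ | $t/s+\kappa_f\sqrt{t/s}$ | $\sqrt{\kappa_f}$ | $\sqrt{\kappa_{\rm loc}}$ |

The last two rows agree with the numerical finding of [1] that stars and unbalanced bipartite networks are faster than $\kappa_{\rm G}$ suggests. A hub raises $\sigma_+$ but has little effect on $a$.

## V. Conclusions

The speed of the decentralized ADMM on a given problem is determined by its speed on a model, up to the square root of the relative local condition number. This factor cannot be improved. The comparison turns contraction estimates for quadratic problems into global guarantees, and it yields rates in terms of the pseudoarboricity and the diameter.

Two gaps remain. The two sides of (9) differ by a factor $4\kappa$, so a single model does not fix the halving time of a strongly nonquadratic instance up to constants. On graphs with $a\gg\bar d$, the explicit bounds of Theorem 2 and Proposition 1 need not match.

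## Appendix: Proof of Theorem 1

*Step 1: an inequality at each agent.* We claim that for all $g\in\partial\phi_i(x)$ and $\hat g\in\partial\hat\phi_i(\hat x)$,
$$\langle x,\hat g\rangle+\langle\hat x,g\rangle\le\gamma\big(\langle x,g\rangle+\langle\hat x,\hat g\rangle\big).\tag{17}$$
We drop the index $i$.

Under (b), the subgradient inequalities give
$$\langle\hat g,x/\gamma-\hat x\rangle\le\hat\phi(x/\gamma)-\hat\phi(\hat x)\le\phi(x)-\hat\phi(\hat x),$$
$$\langle g,\hat x/\gamma-x\rangle\le\phi(\hat x/\gamma)-\phi(x)\le\hat\phi(\hat x)-\phi(x).$$
Both $\phi(x)$ and $\hat\phi(\hat x)$ are finite. Adding the two lines proves (17).

Under (a), put $\theta=\sqrt\kappa$. The finite convex functions $\phi$ and $\theta\hat\phi-\phi$ have a differentiable sum, so both are differentiable. Both have zero value and gradient at the origin, so $0\le\phi\le\theta\hat\phi$. Thus $\phi$ is bounded, and hence constant, on each line parallel to $\ker H$. We can therefore write $\phi(x)=\psi(H^{1/2}x)$. On the range of $H$, the function $\psi$ is $\theta^{-1}$-strongly convex with a $\theta$-Lipschitz gradient.

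Let $p=H^{1/2}x$ and $u=\nabla\psi(p)$, so that $g=H^{1/2}u$. For an $m$-strongly convex function with $M$-Lipschitz gradient and minimizer $0$, [21, Theorem 2.1.12] states that $(m+M)\langle p,u\rangle\ge mM\|p\|^2+\|u\|^2$. Here $mM=1$, and so
$$\|p+u\|^2\le(\theta+\theta^{-1}+2)\langle p,u\rangle=4\gamma^2\langle x,g\rangle.$$
Since $\hat g=H\hat x$, we obtain
$$\langle x,\hat g\rangle+\langle\hat x,g\rangle=\langle p+u,H^{1/2}\hat x\rangle\le2\gamma\sqrt{\langle x,g\rangle\langle\hat x,\hat g\rangle},$$
which implies (17).

*Step 2: coupling two runs.* Let $w^+=Tw$ and $\hat w^+=\hat T\hat w$. Lemma 1, applied to a pair and itself, gives
$$\|w\|_C^2-\|w^+\|_C^2=2\eta\langle x,g\rangle+\eta(1-\eta)\|w-b\|_C^2,$$
and likewise for the model. Now apply Lemma 1 to the two different pairs. Bound its first term by (17), summed over the agents. For its second term use $\gamma\ge1$ and
$$2\langle w-b,\hat w-\hat b\rangle_C\le\|w-b\|_C^2+\|\hat w-\hat b\|_C^2.$$
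The result is
$$2\big(\langle w,\hat w\rangle_C-\langle w^+,\hat w^+\rangle_C\big)\le\gamma\big(\|w\|_C^2-\|w^+\|_C^2+\|\hat w\|_C^2-\|\hat w^+\|_C^2\big).$$
Both sides telescope along the two runs.

Fix $0\ne w\in\mathcal W$ and $s>0$. Start the problem at $w$ and the model at $sw$, and put
$$e=\frac{\|T^kw\|_C}{\|w\|_C},\qquad\hat e(s)=\frac{\|\hat T^k(sw)\|_C}{s\|w\|_C}\le\hat q_k.$$
Summing over $k$ steps and applying the Cauchy–Schwarz inequality to the final inner product gives
$$2s\big(1-e\,\hat e(s)\big)\le\gamma\Big(1-e^2+s^2\big(1-\hat e(s)^2\big)\Big).\tag{18}$$

*Step 3: choosing the scale.* The left inequality in (7) is trivial if $\hat q_k=1$, so assume $\hat q_k<1$. If $e=1$, then (18) gives $2(1-\hat q_k)\le\gamma s$ for all $s>0$, which is impossible. Hence $e<1$.

The function $s\mapsto s^2(1-\hat e(s)^2)$ is continuous and lies between $s^2(1-\hat q_k^2)$ and $s^2$. It therefore equals $1-e^2$ at some $s>0$. For this $s$, with $\hat e=\hat e(s)$, (18) becomes
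$$\frac{1-e\hat e}{\sqrt{(1-e^2)(1-\hat e^2)}}\le\gamma=\cosh\big(\tfrac14\ln\kappa\big).$$
The left side equals $\cosh(\operatorname{artanh}e-\operatorname{artanh}\hat e)$. Thus $|\operatorname{artanh}e-\operatorname{artanh}\hat e|\le\frac14\ln\kappa$. Since $(1-t)/(1+t)=\exp(-2\operatorname{artanh}t)$, it follows that
$$\frac{1-e}{1+e}\ge\frac1{\sqrt\kappa}\cdot\frac{1-\hat e}{1+\hat e}\ge\frac{\hat\delta_k}{\sqrt\kappa}.$$
Taking the infimum over $w$ proves the left inequality in (7). Steps 2 and 3 relate the two families of functions only through (17), which is symmetric. Exchanging their roles proves the right inequality.

If the model is quadratic, then $\hat T$ is linear and $\hat e(s)=\hat e(1)$ for all $s$. Dividing (18) by $2s$ and taking the infimum over $s$ gives $1-e\hat e\le\gamma\sqrt{(1-e^2)(1-\hat e^2)}$. So either $e=\hat e=1$, or both are below $1$ and the two-sided bound on their inverse hyperbolic tangents holds. This is the statement for individual runs.

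*Step 4: rates.* Inequality (8) follows from (7), the identity $q_k=(1-\delta_k)/(1+\delta_k)$ and the invariance of $\mathcal W$.

For (9), suppose that $\hat\tau<\infty$. Then $\hat\delta_{\hat\tau}\ge\frac13$, so
$$q_{\hat\tau}\le\exp(-2\delta_{\hat\tau})\le\exp\Big(-\frac2{3\sqrt\kappa}\Big).$$
The integer $n=\lfloor2\sqrt\kappa\rfloor$ is at least $\frac43\sqrt\kappa$. Hence $q_{n\hat\tau}\le\exp(-8/9)<\frac12$, and $\tau\le2\sqrt\kappa\,\hat\tau$. The other inequality in (9) follows by symmetry. $\blacksquare$
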